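# Inexact Restoration without Bounded Deterioration, and Convergence to KKT Points under a Square-Root Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theory of Inexact Restoration (IR) methods assumes that restoration increases the objective function by at most a multiple of the infeasibility. It delivers sequential optimality conditions, which imply the KKT conditions only under a constraint qualification. We present an IR method for which this hypothesis can be weakened and the conclusion strengthened. We consider equality-constrained problems over a polytope, with Lipschitz gradients, and assume that each restoration reduces the infeasibility by a fixed factor. If the increase of the objective is little-o of the square root of the infeasibility, every cluster point is a KKT point, with no further constraint qualification and no assumption on multipliers. With big-O in place of little-o, no algorithm has this property. If the increase is not restricted at all, and the tolerances of the optimization phase tend to zero, cluster points still satisfy the L-AGP condition. They also satisfy CAKKT if, in addition, the increase tends to zero. Worst-case complexity bounds are given.

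**Key words:** Nonlinear Programming, Inexact Restoration, Global Convergence, Constraint Qualifications, Error Bounds, Complexity.

**AMS Subject Classification:** 90C30, 65K05, 90C60.

## 1 Introduction

Inexact Restoration methods [1, 2] address the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad h(x)=0,\ x\in\Omega, \tag{1}$$

by treating feasibility and optimality separately. Throughout, $\Omega\subset\mathbb R^n$ is a nonempty polytope, and $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are continuously differentiable. An iteration has two phases:

1. A restoration procedure, chosen by the user, maps $x^k$ to a less infeasible point $y^{k+1}\in\Omega$.
2. An optimization phase, started at $y^{k+1}$ and usually confined to the tangent set of the constraints, produces $x^{k+1}$.

The theory asks two things of the restoration. For some $r<1$ and $\beta>0$,

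$$\|h(y^{k+1})\|\le r\|h(x^k)\|, \tag{2}$$

$$f(y^{k+1})-f(x^k)\le\beta\|h(x^k)\|. \tag{3}$$

Inequality (3) is known as bounded deterioration.

Fischer and Friedlander [3] analyzed a line search method under these conditions. Bueno, Haeser and Martínez [4] made that method more flexible and incorporated multiplier estimates. Their main result, Theorem 2.2 of [4], shows that cluster points satisfy the sequential condition L-AGP [5], and hence the KKT conditions under the CPG constraint qualification [6]. Andreani, Ramos and Secchin [7] changed the linearization and obtained the CAKKT condition [8], which implies KKT under a still weaker constraint qualification. Complexity bounds were proved in [9, 10]. Recently, Li and Milz [11] assumed (2) and a bound on $\|y^{k+1}-x^k\|$ that implies (3), and obtained an $O(\varepsilon^{-2})$ bound for Fritz John points. To our knowledge, all these analyses rest on (3) or on hypotheses that imply it, and none derives the KKT conditions from (2) and (3) alone.

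In this work we improve Theorem 2.2 of [4] in both respects. Let $\delta_k$ be the positive part of $f(y^{k+1})-f(x^k)$. For a modified method, under Lipschitz continuity of the gradients and (2), we prove the following.

- If $\delta_k=o(\|h(x^k)\|^{1/2})$, **every cluster point is a KKT point**. One optimization step per iteration suffices, and the method needs no knowledge of the rate. Under (3), the computed multipliers are also bounded.
- If the tolerances of the optimization phase tend to zero, every cluster point of $\{x^k\}$ satisfies L-AGP, **with no hypothesis on $\delta_k$**. It also satisfies CAKKT if $\delta_k\to0$.

The condition in the first item is a regularity requirement. However, it is weaker than (3), which the earlier theory requires *in addition to* a constraint qualification. It cannot be relaxed to $O(\|h(x^k)\|^{1/2})$. A Gauss–Newton restoration fulfills it when the constraints have a Hölder error bound with exponent greater than $1/2$ at the cluster points. For comparison, the Augmented Lagrangian analysis of [12] uses the error bound with exponent one.

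Some modification of the method is unavoidable: the algorithm of [4] may converge to a non-KKT point under (2) and (3), as Example 4.2 shows. We make two main changes. The tangency constraint is penalized rather than imposed. Moreover, the penalty parameter of the merit function is raised only at levels of infeasibility below the current one, so that the method builds a concave penalty from the restorations it has observed.

Several ingredients come from earlier work. Our subproblem is a variant of the exact penalty subproblem of Fletcher [13], and the link between exact penalties and multipliers is classical [14]. Yang and Meng [15] derived multipliers at local minimizers from exact penalties of order greater than $1/2$. Olikier and Waldspurger [16] used backtracking from a step of fixed size to rule out nonstationary cluster points of the projected gradient method, with exact projections onto the feasible set. Taking several optimization steps between restorations appears in [17, 11]. Our summation argument adapts Lemma 3.2 of [4].

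Section 2 describes the method and shows that it is well defined. Global convergence is proved in Section 3. Section 4 shows how the assumptions can be met and why they are needed. Section 5 deals with complexity, and Section 6 contains conclusions.

**Notation**

- $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. The columns of $\nabla h(x)$ are the gradients $\nabla h_i(x)$.
- $F$ is the feasible set of (1), and $N_\Omega(x)$ is the normal cone to $\Omega$ at $x$.
- For $z\in\Omega$, $P_z$ is the projection onto $\{w\in\Omega:\nabla h(z)^T(w-z)=0\}$.
- $D=\max_\Omega f-\min_\Omega f$, $\ G=\max_\Omega\|\nabla f\|$ and $S=\max\{1,\max_\Omega\|h\|\}$.

## 2 Basic Method

We make one assumption on the problem.

**Assumption P1.** The mappings $\nabla f$ and $\nabla h$ are Lipschitz continuous on $\Omega$ with a constant $\eta\ge1$.

The KKT residual at $x\in\Omega$ is

$$\chi(x)=\min\{\|\nabla f(x)+\nabla h(x)\lambda+\nu\| : \lambda\in\mathbb R^m,\ \nu\in N_\Omega(x)\}. \tag{4}$$

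The minimum is attained, since it is the distance to a polyhedral cone. Thus $x^*\in F$ is a KKT point if and only if $\chi(x^*)=0$.

For $z\in\Omega$ and $d\in\mathbb R^n$, let

$$v(z,d)=\|\nabla h(z)^Td\|+\tfrac12\|d\|^2 .$$

Given $\rho\ge1$, the optimization phase uses the strongly convex subproblem

$$\text{Minimize } \nabla f(z)^Td+\rho\,v(z,d)\quad\text{subject to}\quad z+d\in\Omega. \tag{5}$$

We denote its solution by $d(z,\rho)$ and its optimal value by $-q(z,\rho)$. Since $d=0$ is feasible, $q(z,\rho)\ge0$, and we define

$$\sigma(z,\rho)=\sqrt{2\rho\,q(z,\rho)}.$$

By the optimality conditions of (5) at $d=d(z,\rho)$, there are $\lambda$ and $\nu$ such that

$$\nabla f(z)+\nabla h(z)\lambda+\rho d+\nu=0,\qquad \|\lambda\|\le\rho,\qquad \nu\in N_\Omega(z+d). \tag{6}$$

**Algorithm 2.1. Inexact Restoration with a level-dependent penalty.**

**Step 0. Initialization.** Choose $x^0\in\Omega$ and tolerances $\varepsilon_k\in(0,\infty]$. Let $\pi_{-1}(u)=1$ for all $u\ge0$, and set $k\leftarrow0$.

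**Step 1. Restoration.** Let $s_k=\|h(x^k)\|$. If $s_k=0$, take $y^{k+1}=x^k$. Otherwise find $y^{k+1}\in\Omega$ with $\|h(y^{k+1})\|<s_k$, stopping with failure if none is found. Let $\delta_k=\max\{0,f(y^{k+1})-f(x^k)\}$.

**Step 2. Merit function.** Let $\tau_k=1$ if $s_k=0$, and $\tau_k=1+\delta_k/(s_k-\|h(y^{k+1})\|)$ otherwise. Define

$$\pi_k(u)=\begin{cases}\max\{\pi_{k-1}(u),\tau_k\},&0\le u\le s_k,\\ \pi_{k-1}(u),&u>s_k,\end{cases} \tag{7}$$

$$\Phi_k(x)=f(x)+\int_0^{\|h(x)\|}\pi_k(u)\,du. \tag{8}$$

**Step 3. Optimization.** Set $z\leftarrow y^{k+1}$.

**Step 3.1.** Find the first $\rho$ in the sequence $1,2,4,\dots$ for which $d=d(z,\rho)$ satisfies

$$\Phi_k(z+d)\le\Phi_k(z)-\tfrac12q(z,\rho). \tag{9}$$

**Step 3.2.** If $\sigma(z,\rho)\le\varepsilon_k$, go to Step 4. Otherwise choose $z^+\in\Omega$ with $\Phi_k(z^+)\le\Phi_k(z+d)$, for instance $z^+=z+d$. Set $z\leftarrow z^+$ and return to Step 3.1.

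**Step 4. Update.** Denote the final $z,d,\rho,\sigma(z,\rho)$ by $z^k,d^k,\rho_k,\sigma_k$, and the corresponding vectors in (6) by $\lambda^{k+1},\nu^{k+1}$. Set $x^{k+1}=z^k+d^k$ and $k\leftarrow k+1$, and go to Step 1.

The points $z$ at which Step 3.1 is executed will be called *base points*. If $\varepsilon_k=\infty$, the only base point of iteration $k$ is $y^{k+1}$, as in [3, 4].

By (7),

$$\pi_k(u)=\max\big(\{1\}\cup\{\tau_j : j\le k,\ s_j\ge u\}\big). \tag{10}$$

Hence $\pi_k$ is a nonincreasing step function, constant near $u=0$, and $\pi_k\ge\pi_{k-1}\ge1$. If the maximum in (7) were taken for all $u$, then $\Phi_k$ would be a multiple of a merit function of the type used in [3].

We first show that $\sigma$ measures optimality.

**Lemma 2.1.** *Suppose that Assumption P1 holds. Let $z\in\Omega$, $\rho\ge1$, $d=d(z,\rho)$ and $\sigma=\sigma(z,\rho)$.*

*(a) The function $q$ is continuous in $z$ and nonincreasing in $\rho$. In particular, $\sigma(z,2\rho)^2\le2\sigma(z,\rho)^2$.*

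*(b) $\rho\|d\|\le\sigma$ and $\rho\,v(z,d)\le G\sigma$.*

*(c) If $\lambda,\nu$ satisfy (6), then $\|\nabla f(z+d)+\nabla h(z+d)\lambda+\nu\|\le3\eta\sigma$.*

*(d) $\|P_z(z-\nabla f(z))-z\|\le\sigma$.*

*(e) $\chi(z)\le\sigma(z,\rho)$ for all sufficiently large $\rho$, depending on $z$.*

*Proof.* (a) We have $q(z,\rho)=\max_{w\in\Omega}[-\nabla f(z)^T(w-z)-\rho\,v(z,w-z)]$. The bracket is jointly continuous and nonincreasing in $\rho$, and $\Omega$ is compact.

(b) The objective of (5) is strongly convex with modulus $\rho$ and vanishes at $0$. So $q(z,\rho)\ge\rho\|d\|^2/2$, which is the first inequality. Moreover, $\rho\,v(z,d)=-\nabla f(z)^Td-q(z,\rho)\le G\|d\|\le G\sigma$.

(c) By (6) and P1, the norm is at most $\rho\|d\|+\eta\|d\|+\eta\rho\|d\|\le3\eta\rho\|d\|$. Now use (b).

For the last two items, suppose that a vector $e$ satisfies

$$\nabla h(z)^Te=0,\qquad \nabla f(z)^Te\le-\|e\|^2,\qquad z+e/\rho\in\Omega. \tag{11}$$

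Evaluating (5) at $e/\rho$ gives $q(z,\rho)\ge\|e\|^2/(2\rho)$, that is, $\|e\|\le\sigma$.

(d) The vector $e=P_z(z-\nabla f(z))-z$ satisfies (11), by the projection inequality and the convexity of $\Omega$.

(e) Let $C$ be the intersection of the kernel of $\nabla h(z)^T$ with the tangent cone to $\Omega$ at $z$. Its polar is $\nabla h(z)\mathbb R^m+N_\Omega(z)$. By Moreau's decomposition, the projection $e$ of $-\nabla f(z)$ onto $C$ satisfies $\|e\|=\chi(z)$ and $\nabla f(z)^Te=-\|e\|^2$. Since $\Omega$ is polyhedral, $z+e/\rho\in\Omega$ for large $\rho$. So (11) holds. $\square$

The next lemma describes the values of $\rho$ that may be rejected.

**Lemma 2.2.** *Suppose that Assumption P1 holds. Let $z\in\Omega$ and $s=\|h(z)\|$. If (9) fails for some $\rho\ge2\eta$, then $v=v(z,d(z,\rho))$ satisfies*

$$q(z,\rho)+\rho v<2\int_s^{s+\eta v}\pi_k(u)\,du\le2\int_0^{\eta v}\pi_k(u)\,du. \tag{12}$$

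*Moreover, Step 3.1 terminates, and the accepted value satisfies*

$$\rho<4\eta\,\pi_k(s). \tag{13}$$

*Proof.* Write $d=d(z,\rho)$ and $q=q(z,\rho)$. By P1, $\eta\ge1$ and $\rho\ge2\eta$,

$$f(z+d)-f(z)\le\nabla f(z)^Td+\tfrac\eta2\|d\|^2\le-q-\rho v+\eta v\le-q-\tfrac\rho2v,$$

$$\|h(z+d)\|\le s+\|\nabla h(z)^Td\|+\tfrac\eta2\|d\|^2\le s+\eta v .$$

Therefore, if (9) fails,

$$-\tfrac12q<\Phi_k(z+d)-\Phi_k(z)\le-q-\tfrac\rho2v+\int_s^{s+\eta v}\pi_k(u)\,du.$$

This is the first inequality in (12). The second holds because $\pi_k$ is nonincreasing.

The first inequality also gives $\rho v<2\eta v\,\pi_k(s)$, so $\rho<2\eta\pi_k(s)$. Rejected values smaller than $2\eta$ obey the same bound, since $\pi_k\ge1$. Hence Step 3.1 terminates. The accepted value is either $1$ or twice a rejected value, which proves (13). $\square$

**Theorem 2.1.** *Suppose that Assumption P1 holds. If Step 1 of iteration $k$ succeeds, then $x^{k+1}$ is obtained after solving finitely many subproblems.*

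*Proof.* Each execution of Step 3.1 is finite by Lemma 2.2. If Step 3.2 returns to Step 3.1, then by (9) and (13) the value of $\Phi_k$ has decreased by at least

$$\frac{q(z,\rho)}2=\frac{\sigma(z,\rho)^2}{4\rho}>\frac{\varepsilon_k^2}{16\eta\,\pi_k(0)}.$$

Since $\Phi_k$ is bounded below on $\Omega$, this happens finitely many times. $\square$

## 3 Assumptions and Global Convergence

The first algorithmic assumption is also made in [4].

**Assumption A1.** Step 1 succeeds at every iteration, and (2) holds for all $k$ with some $r\in[0,1)$.

We measure the deterioration by

$$\kappa=\limsup_{k\to\infty}\frac{\delta_k}{\sqrt{s_k}}\in[0,\infty],$$

where the quotient is taken to be zero when $s_k=0$. The next two assumptions are alternatives: the main theorem needs only one of them.

**Assumption A2.** $\lim_{k\to\infty}\varepsilon_k=0$.

**Assumption A3.** $\kappa=0$.

Assumption A2 is just a choice of parameters. It restricts neither the problem nor the restoration procedure.

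We begin by bounding the penalty in terms of the deterioration.

**Lemma 3.1.** *Suppose that Assumptions P1 and A1 hold, and that $\delta_j\le\beta s_j^\alpha$ for all $j\ge k_0$, where $\beta>0$ and $\alpha\in[0,1]$. Let $B=\pi_{k_0-1}(0)$. Then, for all $k$ and all $u>0$,*

$$\pi_k(u)\le B+\frac{\beta}{1-r}\,u^{\alpha-1}. \tag{14}$$

*Proof.* We use (10) and $B\ge1$. If $j<k_0$, then $\tau_j\le B$. If $j\ge k_0$ and $s_j\ge u$, then (2) gives

$$\tau_j\le1+\frac{\beta s_j^\alpha}{(1-r)s_j}\le1+\frac{\beta u^{\alpha-1}}{1-r}.\qquad\square$$

With the convention $0^0=1$, the hypothesis on $\delta_j$ always holds for $\alpha=0$, $k_0=0$ and any $\beta>D$. This is enough to prove feasibility, even though the penalties may be unbounded. Let $Q_k$ be the sum of the values $q(z,\rho)$ over the steps accepted during iteration $k$.

**Lemma 3.2.** *Suppose that Assumptions P1 and A1 hold. Then, for all $k$,*

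$$\sum_{j=0}^k\Big[(1-r)s_j+\tfrac12Q_j\Big]\le D+\int_{s_{k+1}}^S\pi_k(u)\,du. \tag{15}$$

*Moreover, $s_k\to0$. If $\kappa<\infty$, then $\sum_k(s_k+Q_k)<\infty$.*

*Proof.* Since $\pi_j\ge\tau_j$ on $[0,s_j]$,

$$\Phi_j(y^{j+1})-\Phi_j(x^j)\le\delta_j-\tau_j\big(s_j-\|h(y^{j+1})\|\big)=-\big(s_j-\|h(y^{j+1})\|\big)\le-(1-r)s_j.$$

By Step 3, $\Phi_j(x^{j+1})\le\Phi_j(y^{j+1})-Q_j/2$. For $j\ge-1$ and $x\in\Omega$, define

$$V_j(x)=f(x)-\int_{\|h(x)\|}^S\pi_j(u)\,du .$$

For $j\ge0$, the function $V_j$ differs from $\Phi_j$ by a constant, and $V_j\le V_{j-1}$ on $\Omega$. Hence

$$V_j(x^{j+1})\le V_{j-1}(x^j)-(1-r)s_j-\tfrac12Q_j .$$

Summing over $j=0,\dots,k$ and using $V_{-1}(x^0)\le f(x^0)$, we obtain (15).

Suppose that $s_{k+1}\ge a>0$ for infinitely many $k$. By Lemma 3.1 with $\alpha=0$, the functions $\pi_k$ are uniformly bounded on $[a,S]$. So the right-hand side of (15) is bounded along these indices. This gives $\sum_js_j<\infty$, a contradiction. Thus $s_k\to0$.

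If $\kappa<\infty$, Lemma 3.1 applies with $\alpha=1/2$ and any $\beta>\kappa$. The bound (14) is then integrable on $(0,S]$, so the right-hand side of (15) is bounded independently of $k$. $\square$

The next lemma is where the exponent $1/2$ enters. Its threshold does not depend on the iteration.

**Lemma 3.3.** *Suppose that Assumptions P1 and A1 hold, $\kappa<\infty$ and $c>4\kappa\sqrt\eta/(1-r)$. There is $R_c\ge1$ such that, for all $k$, all $z\in\Omega$ and all $\rho\ge R_c$, the failure of (9) implies $\sigma(z,\rho)<c$.*

*Proof.* Apply Lemma 3.1 with $\alpha=1/2$ and $\beta=(1-r)c/(4\sqrt\eta)>\kappa$. It gives $B\ge1$ such that $\pi_k(u)\le B+c/(4\sqrt{\eta u})$ for all $k$ and $u>0$. Let $R_c=4\eta B$. If (9) fails for $\rho\ge R_c$, then (12) yields

$$q(z,\rho)+\rho v<2B\eta v+c\sqrt v\le\tfrac\rho2v+c\sqrt v .$$

Therefore $q(z,\rho)<c\sqrt v-\rho v/2\le c^2/(2\rho)$, that is, $\sigma(z,\rho)<c$. $\square$

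The residual $\chi$ may tend to zero along a sequence and be positive at its limit. In contrast, $\sigma(\cdot,\rho)$ is continuous for each fixed $\rho$. This allows us to bound $\chi$ at the cluster point itself.

**Lemma 3.4.** *Suppose that Assumptions P1 and A1 hold and $\kappa<\infty$. For any tolerances $\varepsilon_k$, every cluster point $x^*$ of $\{x^k\}$ or $\{y^k\}$ satisfies*

$$\chi(x^*)\le\frac{4\sqrt\eta}{1-r}\,\kappa. \tag{16}$$

*Proof.* By Lemmas 2.1(b) and 3.2, $\|x^{k+1}-z^k\|^2\le2Q_k\to0$. Both $y^{k+1}$ and $z^k$ are base points of iteration $k$. So every neighborhood of $x^*$ contains base points of infinitely many iterations.

Suppose that (16) is false, and choose $c$ with $4\kappa\sqrt\eta/(1-r)<c<\chi(x^*)$. By Lemma 2.1(e), there is a power of two $\bar\rho\ge R_c$ such that $\sigma(x^*,\bar\rho)>c$. By Lemma 2.1(a), there is a neighborhood $U$ of $x^*$ such that $\sigma(z,\bar\rho)>c$ for all $z\in U\cap\Omega$.

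Let $z\in U$ be a base point of iteration $k$. By Lemma 3.3, the value $\bar\rho$ satisfies (9) at $z$. Since Step 3.1 starts from $1$, it accepts some $\rho\le\bar\rho$. By Lemma 2.1(a),

$$Q_k\ge q(z,\rho)\ge q(z,\bar\rho)>\frac{c^2}{2\bar\rho}.$$

This holds for infinitely many $k$, which contradicts $Q_k\to0$. $\square$

**Lemma 3.5.** *Suppose that Assumptions P1 and A1 hold, together with A2 or A3. Then $\sigma_k\to0$.*

*Proof.* Under A2 this follows from $\sigma_k\le\varepsilon_k$. Under A3, fix any $c>0$. If $\rho_k\ge2R_c$, then $\rho_k/2$ was rejected at $z^k$, so Lemmas 2.1(a) and 3.3 give

$$\sigma_k^2\le2\sigma(z^k,\rho_k/2)^2<2c^2.$$

If $\rho_k<2R_c$, then $\sigma_k^2\le4R_cQ_k$, and $Q_k\to0$ by Lemma 3.2. Thus $\limsup_k\sigma_k^2\le2c^2$ for every $c>0$. $\square$

We recall the optimality conditions that appear in the main theorem. A point $x^*\in F$ satisfies L-AGP [5] if there are points $w^j\in\Omega$ converging to $x^*$ with $P_{w^j}(w^j-\nabla f(w^j))-w^j\to0$. It satisfies CAKKT [8] whenever there are points $w^j\in\Omega$ converging to $x^*$, vectors $\lambda^j$, and $\nu^j\in N_\Omega(w^j)$ such that

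$$\nabla f(w^j)+\nabla h(w^j)\lambda^j+\nu^j\to0\quad\text{and}\quad\lambda^j_ih_i(w^j)\to0,\ \ i=1,\dots,m.$$

An L-AGP point that satisfies CPG is a KKT point [5, 6]. The Mangasarian–Fromovitz constraint qualification (MFCQ) at $x^*$ implies that $-\nabla h(x^*)\lambda\in N_\Omega(x^*)$ only for $\lambda=0$.

**Theorem 3.1.** *Suppose that Assumptions P1 and A1 hold, together with at least one of A2 and A3. Then:*

1. *All iterates are well defined. The sequences $\{h(x^k)\}$, $\{h(y^k)\}$ and $\{d^k\}$ tend to zero, and all cluster points of $\{x^k\}$ and $\{y^k\}$ are feasible.*
2. *Every cluster point of $\{x^k\}$ satisfies L-AGP, and is therefore a KKT point if it satisfies CPG.*
3. *$\nabla f(x^k)+\nabla h(x^k)\lambda^k+\nu^k\to0$. Every cluster point of $\{(x^k,\lambda^k)\}$ consists of a KKT point and an associated multiplier. The vectors $\lambda^k$ are bounded along any subsequence on which $x^k$ converges to a point satisfying MFCQ.*
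4. *If $\delta_k\to0$, then $\|\lambda^k\|\,\|h(x^k)\|\to0$, and every cluster point of $\{x^k\}$ satisfies CAKKT.*
5. *If A3 holds, then every cluster point of $\{x^k\}$ or $\{y^k\}$ is a KKT point.*
6. *If (3) holds for all $k$, then A3 holds and, for all $k$,*
$$\pi_k\le1+\frac\beta{1-r},\qquad \|\lambda^{k+1}\|\le4\eta\Big(1+\frac{\beta}{1-r}\Big).$$

*Proof.* By Lemma 3.5, $\sigma_k\to0$. Item 1 follows from Theorem 2.1, Lemma 3.2, (2) and Lemma 2.1(b).

Since $d^k\to0$, a cluster point of $\{x^k\}$ is also a cluster point of $\{z^k\}$. Item 2 then follows from Lemma 2.1(d).

The limit in item 3 follows from Lemma 2.1(c). If $(x^k,\lambda^k)\to(x^*,\lambda^*)$ along a subsequence, then $\nu^k$ converges along it to $-\nabla f(x^*)-\nabla h(x^*)\lambda^*$. This vector belongs to $N_\Omega(x^*)$, because $N_\Omega$ has a closed graph. Now suppose that $x^k\to x^*$ and $\|\lambda^k\|\to\infty$ along a subsequence. Dividing by $\|\lambda^k\|$ and passing to a further subsequence, we obtain a unit vector $\lambda$ with $-\nabla h(x^*)\lambda\in N_\Omega(x^*)$. So MFCQ fails at $x^*$.

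For item 4, let $t_k=\|h(z^k)\|$, which tends to zero by item 1. As in the proof of Lemma 2.2, $s_{k+1}\le t_k+\eta\,v(z^k,d^k)$. By (6), (13) and Lemma 2.1(b),

$$\|\lambda^{k+1}\|\,s_{k+1}\le\rho_kt_k+\eta\rho_kv(z^k,d^k)\le4\eta\,t_k\pi_k(t_k)+\eta G\sigma_k .$$

Since $\delta_k\to0$, Lemma 3.1 applies with $\alpha=0$ and any $\beta>0$. It gives $t_k\pi_k(t_k)\le Bt_k+\beta/(1-r)$, with $B$ independent of $k$. Letting $k\to\infty$ and then $\beta\to0$, we get $t_k\pi_k(t_k)\to0$. Together with item 3, this proves item 4.

Item 5 is Lemma 3.4 with $\kappa=0$, combined with feasibility.

Finally, (3) gives $\delta_k/\sqrt{s_k}\le\beta\sqrt{s_k}$, which tends to zero by Lemma 3.2. The bounds in item 6 follow from Lemma 3.1 with $\alpha=1$ and $k_0=0$, together with (6) and (13). $\square$

**Remark.** Besides P1 and A1, Theorem 2.2 of [4] assumes that the multiplier estimates are bounded, say by $\Lambda$, and that restoration increases the Lagrangian by at most $\beta s_k$. These hypotheses imply (3) with constant $\beta+2\Lambda$, which is the most restrictive case above. In that case Theorem 3.1 applies with any tolerances. For $\varepsilon_k=\infty$ we also have $x^{k+1}-y^{k+1}=d^k\to0$, so each conclusion of the earlier theorem has a counterpart here.

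The statement on multipliers in [4] relies on its Assumption A5, which postulates that the projected gradient of the Lagrangian tends to zero. With bounded estimates, that postulate already implies the KKT conditions in the limit. Items 3 and 6 prove the corresponding properties instead of assuming them.

The two algorithms generate different points, so this comparison concerns what each requires of the restoration procedure.

## 4 Plausibility and Sharpness of Assumptions

Assumption A1 cannot be dispensed with, since $F$ may be empty. It is easy to enforce when a feasible point is known: Step 1 may return that point whenever a cheaper procedure fails. Under A2, Theorem 3.1 permits this regardless of its effect on $f$.

Assumption A3 can be met by solving one convex problem per restoration, namely

$$\text{Minimize }\|e\|\quad\text{subject to}\quad x^k+e\in\Omega,\ \ \|h(x^k)+\nabla h(x^k)^Te\|\le\tfrac14s_k. \tag{17}$$

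This relaxes the Newtonian restoration studied in [2] under linear independence. We only need the following error bound at feasible points $x^*$:

$$\operatorname{dist}(x,F)=o\big(\|h(x)\|^{1/2}\big)\quad\text{as }x\to x^*,\ x\in\Omega\setminus F. \tag{18}$$

It holds if $\operatorname{dist}(x,F)\le C\|h(x)\|^\alpha$ for all $x\in\Omega$ near $x^*$, with $\alpha>1/2$.

**Corollary 4.1.** *Suppose that Assumptions P1 and A1 hold. Suppose that Step 1 returns $x^k+e$ whenever (17) has a solution $e$ with $\|h(x^k+e)\|\le s_k/2$. If (18) holds at all cluster points of $\{x^k\}$, then A3 holds, and all these points are KKT points.*

*Proof.* We may assume that $s_k>0$ for infinitely many $k$, and we consider only those indices. By Lemma 3.2, cluster points are feasible, so $F\neq\emptyset$. Let $w^k$ be a point of $F$ nearest to $x^k$, and let $\ell_k=\|w^k-x^k\|$. Every subsequence of $\{x^k\}$ has a further subsequence converging to a point where (18) holds. Hence $\ell_k/\sqrt{s_k}\to0$.

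For large $k$ we thus have $\eta\ell_k^2/2\le s_k/4$. Since $h(w^k)=0$, P1 gives

$$\|h(x^k)+\nabla h(x^k)^T(w^k-x^k)\|\le\tfrac\eta2\ell_k^2\le\tfrac14s_k.$$

So (17) is feasible, and its solution satisfies $\|e\|\le\ell_k$. By P1 again, $\|h(x^k+e)\|\le s_k/4+\eta\ell_k^2/2\le s_k/2$. Therefore $y^{k+1}=x^k+e$ and $\delta_k\le G\ell_k=o(\sqrt{s_k})$. Theorem 3.1 completes the proof. $\square$

The first example shows that this corollary covers problems on which no restoration procedure has bounded deterioration throughout $\Omega$.

**Example 4.1.** Let $\Omega=[0,1]^3$, $f(x)=x_2-x_1^2/2$ and $h(x)=x_3+x_1(x_1^2-x_2)$. Given $x\in\Omega$, put $w=x_1^2-x_2$.

If $w\le0$, the point $(x_1,x_2,-x_1w)$ is feasible and lies at distance $|h(x)|$ from $x$. If $w>0$, the point $(x_1,x_1^2,0)$ is feasible and lies at distance at most $w+x_3$. In the latter case $x_3\le|h(x)|$ and $w^{3/2}\le x_1w\le|h(x)|$. Hence

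$$\operatorname{dist}(x,F)\le|h(x)|+|h(x)|^{2/3}\quad\text{for all }x\in\Omega,$$

and (18) holds on all of $F$.

Suppose that some procedure satisfied (2) and (3) at every point of $\Omega$. Apply it repeatedly from $(t,0,0)$, where $f=-t^2/2$ and $h=t^3$. A cluster point $\bar x$ of the resulting sequence is feasible and satisfies

$$f(\bar x)\le-\frac{t^2}2+\frac{\beta t^3}{1-r}.$$

The right-hand side is negative for small $t>0$. This is impossible, because $x_2\ge x_1^2$ on $F$, so that $f\ge0$ on $F$.

The second example shows that item 5 of Theorem 3.1 fails for methods with exactly tangent steps, and that it does not follow from CAKKT. Its constraints are a familiar test case for sequential optimality conditions (see [8]).

**Example 4.2.** Let $\Omega=[-1,1]^2$, $f(x)=x_2$ and $h(x)=(x_1,x_1x_2)$. The only KKT point is $(0,-1)$. The restoration $y=(x_1/2,x_2)$ halves $\|h\|$, leaves $f$ unchanged, and satisfies $\|y-x\|\le\|h(x)\|/2$.

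The matrix $\nabla h(y)$ is nonsingular when $y_1\ne0$, so $\nabla h(y)^Td=0$ forces $d=0$. Started at $(1,0)$ with tangent directions and zero multiplier estimates, the algorithm of [4] fulfills Assumptions P1 and A1–A4 of that paper. It generates $x^k=(2^{-k},0)$, which converges to the non-KKT point $(0,0)$. This point even satisfies CAKKT, as the multipliers $(0,-2^k)$ show.

With the same restoration, Algorithm 2.1 has $\delta_k=0$. By Theorem 3.1, it converges to $(0,-1)$ from every starting point.

The last example shows that the square-root threshold is sharp.

**Example 4.3.** (a) Let $\Omega=[-1,1]$, $f(x)=\beta x$ with $\beta>0$, and $h(x)=x^2$. The restoration $y=0$ satisfies (2) with $r=0$, and $f(y)-f(x)\le\beta|h(x)|^{1/2}$ on $\Omega$. The only feasible point has $\chi(0)=\beta$, so there is no KKT point. Hence no algorithm can satisfy item 5 under the hypothesis $\delta_k=O(\sqrt{s_k})$. Since $\eta=2$ and $\kappa\le\beta$, the estimate (16) is attained here up to a factor of at most $4\sqrt2$.

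(b) Let $\Omega=[-2,2]^2$, $f(x)=x_2$ and $h(x)=(\|x\|^2-1)/2$. Take $\varepsilon_k=\infty$, $x^0=(1,0)$, and a restoration that always returns $(1,0)$. At this point the solution of (5) is $(0,-1/\rho)$. Thus $x^{k+1}=(1,-1/\rho_k)$ and $\delta_{k+1}=\sqrt{2s_{k+1}}$.

By Lemma 3.2, $x^k\to(1,0)$. This point satisfies the linear independence constraint qualification and is not a KKT point, so it does not satisfy L-AGP. Therefore, in the absence of A2, even item 2 fails if A3 is relaxed to $\kappa<\infty$.

## 5 Application to Worst-Case Complexity

The same estimates bound the work needed to find an approximate KKT point. We do not count the work done inside the restoration procedure or in the optional choice of $z^+$ at Step 3.2.

**Theorem 5.1.** *Suppose that Assumptions P1 and A1 hold, and that $\delta_k\le\beta s_k^\alpha$ for all $k$, where $\beta>0$ and $\alpha\in[0,1]$. Let $\varepsilon_{feas},\varepsilon_{opt}\in(0,1]$, and suppose that $s_0=0$ or $s_0>\varepsilon_{feas}$. Take $\varepsilon_k=\varepsilon_{opt}$ for all $k$, and let $K$ be the first index $k\geq1$ with $s_k\le\varepsilon_{feas}$. Define*

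$$M=1+\frac{\beta\,\varepsilon_{feas}^{\alpha-1}}{1-r},\qquad W=D+S+\frac\beta{1-r}\int_0^S\max\{u,\varepsilon_{feas}\}^{\alpha-1}du .$$

*Then:*

1. *$\|\nabla f(x^K)+\nabla h(x^K)\lambda^K+\nu^K\|\le3\eta\,\varepsilon_{opt}$, with $\|\lambda^K\|\le4\eta M$ and $\nu^K\in N_\Omega(x^K)$.*
2. *$K\le1+W/((1-r)\varepsilon_{feas})$.*
3. *Computing $x^K$ takes at most $K+16\eta MW\varepsilon_{opt}^{-2}$ accepted steps, each of which requires at most $1+\log_2(4\eta M)$ subproblems.*
4. *If $1/2<\alpha<1$, the number of accepted steps is also at most $K+C\varepsilon_{opt}^{-2\alpha/(2\alpha-1)}$, where $C$ depends only on $\alpha,\beta,r,\eta,D$ and $S$.*

*Proof.* The index $K$ exists by Lemma 3.2. For $j<K$, either $s_j=0$ or $s_j>\varepsilon_{feas}$. The argument of Lemma 3.1 therefore gives, for $k<K$ and $u\ge0$,

$$\pi_k(u)\le1+\frac\beta{1-r}\max\{u,\varepsilon_{feas}\}^{\alpha-1}\le M .$$

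By (13), all values of $\rho$ accepted in these iterations are smaller than $4\eta M$. This bounds the number of subproblems per step. Together with (6) and Lemma 2.1(c), it also proves item 1.

By (15),

$$\sum_{j<K}\Big[(1-r)s_j+\tfrac12Q_j\Big]\le W. \tag{19}$$

Item 2 follows, since $s_j>\varepsilon_{feas}$ for $1\le j<K$.

Exactly $K$ accepted steps end an iteration. Each of the others has $\sigma(z,\rho)>\varepsilon_{opt}$, that is, $q(z,\rho)>\varepsilon_{opt}^2/(2\rho)$. If $\rho\le R$ for all these other steps, (19) shows that their number is at most $4RW\varepsilon_{opt}^{-2}$. Taking $R=4\eta M$ proves item 3.

For item 4, let $b=2\beta\eta^\alpha/(\alpha(1-r))$. By (12) and (14) with $B=1$, a rejected value $\rho\ge4\eta$ satisfies $q(z,\rho)+\rho v/2<bv^\alpha$. Hence $v<(2b/\rho)^{1/(1-\alpha)}$ and

$$\sigma(z,\rho)^2<2\rho bv^\alpha<(2b)^{1/(1-\alpha)}\rho^{-(2\alpha-1)/(1-\alpha)}. \tag{20}$$

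Consider a step that does not end an iteration and is accepted with $\rho\ge8\eta$. Then $\rho/2$ was rejected, and $\varepsilon_{opt}^2<2\sigma(z,\rho/2)^2$ by Lemma 2.1(a). Applying (20) to $\rho/2$, we see that we may take

$$R=\max\Big\{8\eta,\ 2(2b)^{1/(2\alpha-1)}\big(2\varepsilon_{opt}^{-2}\big)^{(1-\alpha)/(2\alpha-1)}\Big\}.$$

Since $W\le D+S+\beta S^\alpha/(\alpha(1-r))$, item 4 follows. $\square$

For $\alpha\in(0,1]$, the number of accepted steps is $O(\varepsilon_{feas}^{-1}+\varepsilon_{feas}^{\alpha-1}\varepsilon_{opt}^{-2})$. When $\alpha=1$ this is the order obtained in [9], and here the multiplier is bounded independently of the tolerances. In particular, for problem (1), a restoration of the kind assumed in [11] yields an $O(\varepsilon^{-2})$ bound for the KKT residual, and not only for the Fritz John residual. The case $\alpha=0$ covers every restoration that satisfies A1, and gives $O(\varepsilon_{feas}^{-1}\varepsilon_{opt}^{-2}(1+|\log\varepsilon_{feas}|))$ accepted steps.

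## 6 Conclusions

For problem (1) with Lipschitz gradients, and restorations that reduce the infeasibility by a fixed factor, bounded deterioration is not needed for the global convergence of Inexact Restoration. When it does hold, even in the weak form A3, it makes any further constraint qualification unnecessary for Algorithm 2.1. The table lists what each method guarantees without a constraint qualification and without assuming that the multiplier estimates are asymptotically correct.

| Method | Deterioration $\delta_k$ | Guarantee |
|---|---|---|
| Bueno–Haeser–Martínez [4] | $O(s_k)$ | L-AGP |
| Andreani–Ramos–Secchin [7] | $O(s_k)$ | CAKKT |
| Li–Milz [11] | $O(s_k)$ | Fritz John |
| Algorithm 2.1, $\varepsilon_k\to0$ | arbitrary | L-AGP |
| Algorithm 2.1, $\varepsilon_k\to0$ | $o(1)$ | L-AGP and CAKKT |
| Algorithm 2.1, any $\varepsilon_k$ | $o(\sqrt{s_k})$ | KKT |
| Algorithm 2.1, any $\varepsilon_k$ | $O(s_k)$ | KKT, bounded multipliers |

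The price is that subproblem (5), which we assume to be solved exactly, is a second-order cone program rather than a quadratic program. We have not studied local rates of convergence or numerical performance. Corollary 4.1 requires (18) at all cluster points, and we leave open whether a version holds that requires it only at the cluster point under consideration.

## References

[1] Martínez, J. M., Pilotta, E. A.: Inexact restoration algorithms for constrained optimization. J. Optim. Theory Appl. 104, 135–163 (2000)

[2] Martínez, J. M.: Inexact restoration method with Lagrangian tangent decrease and new merit function for nonlinear programming. J. Optim. Theory Appl. 111, 39–58 (2001)

[3] Fischer, A., Friedlander, A.: A new line search inexact restoration approach for nonlinear programming. Comput. Optim. Appl. 46, 333–346 (2010)

[4] Bueno, L. F., Haeser, G., Martínez, J. M.: A flexible Inexact Restoration method and application to optimization with multiobjective constraints under weighted-sum scalarization. Preprint, August 23, 2013

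[5] Andreani, R., Haeser, G., Martínez, J. M.: On sequential optimality conditions for smooth constrained optimization. Optim. 60, 627–641 (2011)

[6] Andreani, R., Haeser, G., Schuverdt, M. L., Silva, P. J. S.: Two new weak constraint qualifications and applications. SIAM J. Optim. 22, 1109–1135 (2012)

[7] Andreani, R., Ramos, A., Secchin, L. D.: Improving the global convergence of Inexact Restoration methods for constrained optimization problems. SIAM J. Optim. 34(4) (2024)

[8] Andreani, R., Martínez, J. M., Svaiter, B. F.: A new sequential optimality condition for constrained optimization and algorithmic consequences. SIAM J. Optim. 20, 3533–3554 (2010)

[9] Bueno, L. F., Martínez, J. M.: On the complexity of an Inexact Restoration method for constrained optimization. SIAM J. Optim. 30, 80–101 (2020)

[10] Birgin, E. G., Bueno, L. F., Martini, T., Moreno, D., Senne, T. A., Siqueira, T.: A general merit function-based global convergent framework for nonlinear optimization. Preprint, Optimization Online (2024)

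[11] Li, D., Milz, J.: A feasible-direction-type method for nonconvex optimization with infeasible starts. arXiv:2610.38842 (2026)

[12] Andreani, R., Haeser, G., Prado, R. W., Secchin, L. D.: Primal-dual global convergence of an augmented Lagrangian method under the error bound condition. Preprint, Optimization Online (2025, revised 2026)

[13] Fletcher, R.: Practical Methods of Optimization, 2nd edition. Wiley, Chichester (1987)

[14] Burke, J. V.: An exact penalization viewpoint of constrained optimization. SIAM J. Control Optim. 29, 968–998 (1991)

[15] Yang, X. Q., Meng, Z. Q.: Lagrange multipliers and calmness conditions of order p. Math. Oper. Res. 32, 95–101 (2007)

[16] Olikier, G., Waldspurger, I.: Projected gradient descent accumulates at Bouligand stationary points. arXiv:2403.02530 (2024)

[17] Bielschowsky, R. H., Gomes, F. A. M.: Dynamic control of infeasibility in equality constrained optimization. SIAM J. Optim. 19, 1299–1325 (2008)
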